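# Bounded or Exponential: The Complexity of the Dual Fast Gradient Method for Controllable Linear MPC with Rational Polytopic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how the iteration count of the cold-started fast gradient method grows when the method is applied to the partial Lagrange Relaxation of a constrained linear-quadratic MPC problem. We assume a controllable plant, positive definite weights, polytopic constraints with the origin in their interior, and rational dynamics and facet normals. For fixed accuracy, the logarithm of the count at any feasible state equals, up to plant-dependent constants, the number of steps needed to reach the origin, capped at the horizon. The worst case over the feasible set is either bounded or exponential in the horizon. It is exponential exactly if some state can be kept within the constraints forever but cannot be steered to the origin. For the feasible set scaled by $1-\delta$ we give a horizon-independent certificate of order $\delta^{-1}\log(1/\delta)$, whose exponent is optimal for every plant of the exponential kind. An example shows that even the first input can remain wrong for exponentially many iterations.

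## I. INTRODUCTION

A solver for model predictive control (MPC) must finish within one sampling period at every state it may encounter. Richter, Morari and Jones [1] asked for an iteration count that guarantees this in the presence of state constraints. They relaxed the dynamics, applied the fast gradient method to the dual, and obtained a certificate proportional to the largest norm $\Delta_d$ of a minimum-norm Lagrange multiplier. In their example the computable certificate exceeded the observed counts by more than three orders of magnitude, and both grew with the horizon.

Such an upper bound does not reveal which part of the growth belongs to the method and which to the analysis. We study the *optimal* certificate, that is, the true worst-case iteration count for a given plant.

### Problem Setup and Notation

Consider the plant $x_{k+1}=A_dx_k+B_du_k$ with $x_k\in\mathbb R^n$. For horizon $N$ let $z=(x_0,\dots,x_N,u_0,\dots,u_{N-1})$. The MPC problem at state $x$ is

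$$J_N(x)\triangleq\min_{z\in\mathbb K}\ f(z)=\tfrac12z^THz\quad\text{s.t.}\quad Az=b(x),\tag{1}$$

where

$$\begin{aligned}
H&=\operatorname{blkdiag}(Q,\dots,Q,Q_f,R,\dots,R), &\mathbb K&=\mathbb X^N\times\mathbb X_f\times\mathbb U^N,\\
Az&=\big(x_0,\,(x_{k+1}-A_dx_k-B_du_k)_{k<N}\big), & b(x)&=(x,0,\dots,0).
\end{aligned}$$

A feasible $z$ is called *admissible* for $x$, and $\mathbb F_N$ is the set of states that have one. Stage $k$ is the pair $(x_k,u_k)$, or $x_N$ if $k=N$. Norms are Euclidean, and $\|z\|_H^2=z^THz$.

### Contribution and Outline

Call a state *trapped* if it can be kept within the constraints forever but cannot be brought to the origin. Under Assumptions 1 and 2 below, which are those listed in the abstract, Theorem 4 proves the following for fixed accuracy and a cold start.

| Worst case of | No trapped state | Some trapped state |
|---|---|---|
| iterations on $\mathbb F_N$ | $O(1)$ | $e^{\Theta(N)}$ |
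| iterations on $(1-\delta)\mathbb F_N$, over all $N$ | $O(1)$ | $1/\delta$, up to logarithms |
| residual of the averaged primal iterate after $i$ iterations, over all $N$ | $O(1/i^2)$ | $1/i$, up to logarithms |

In the last two rows the upper bounds hold for all $\delta$ and $i$, and the lower bounds hold along a sequence. The ball on plate system of [1] is of the first kind. A stable plant with two states can be of the second.

Sections II and III review related work and fix the assumptions. Section IV bounds the iteration count at a single state from both sides. Section V proves the dichotomy, and Section VI gives examples.

## II. LAGRANGE RELAXATION AND RELATED WORK

With $\mathcal L(z,\lambda)=f(z)+\lambda^T(Az-b(x))$, the dual function is

$$d(\lambda;x)\triangleq\min_{z\in\mathbb K}\mathcal L(z,\lambda).\tag{2}$$

We denote the minimizer by $z^*(\lambda)$, assume that it is computed exactly, and omit $x$ when it is fixed. The function $d$ is affine in $x$ and concave in $\lambda$, with gradient $Az^*(\lambda)-b(x)$. As $\mathbb K$ will be compact and convex, the minimax theorem gives $\sup_\lambda d(\lambda;x)=J_N(x)$ on $\mathbb F_N$. Strong convexity gives

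$$\mathcal L(z,\lambda)\ge d(\lambda)+\tfrac12\|z-z^*(\lambda)\|_H^2\qquad\forall z\in\mathbb K.\tag{3}$$

Certificates for input constraints were derived in [2], and for the dual of (1) in [1], [3], using a multiplier bound from [4]. Giselsson [5] bounds multipliers on a scaled feasible set through Slater vectors. Patrinos and Bemporad [6] compute such bounds by mixed-integer programming. McInerney et al. [7] note that no horizon-independent dual bound is known in their setting. The infinite-horizon dual at a given state is treated in [8], and matrix step-sizes in [9].

The negative results that we know concern classes of problems. Verifying first order methods on parametric quadratic programs is NP-hard [10], computing the Lipschitz constant of the solution map is APX-hard [11], and oracle lower bounds use specially constructed instances [12]. We are not aware of earlier lower bounds that apply to each plant.

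Several of our tools are known. The interior of the maximal control invariant set is null-controllable [13], and the optimal cost is bounded on scaled copies of that set [14]. Lemma 3 is a quantitative form of the convex-combination argument behind these results; see [15] for a related contraction. Lemmas 4 and 5 rest on the usual energy [16] and primal-dual [6], [17] inequalities. Lemma 6 is a Slater-type estimate, and the first step of Lemma 7 goes back to [18]. We prove all of them in the form needed.

## III. GENERAL ASSUMPTIONS AND DEFINITIONS

*Assumption 1:* The pair $(A_d,B_d)$ is controllable, and $Q,Q_f,R$ are positive definite. The sets $\mathbb U$ and $\mathbb X_f\subseteq\mathbb X$ are compact and convex and contain the origin in their interior.

*Assumption 2:* The three sets are polytopes with rational facet normals, and $A_d,B_d$ are rational.

Assumption 1 holds throughout. Assumption 2 is used only where stated, so the other results also cover ellipsoidal terminal sets.

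*Definition 1 (Dual Scheme):* Let $W=AH^{-1}A^T$. A dual scheme starts from $\lambda^0=\mu^0=0$ and iterates

$$\lambda^{i+1}=\mu^i+M^{-1}\nabla d(\mu^i),\qquad\mu^{i+1}=\lambda^{i+1}+\beta_i(\lambda^{i+1}-\lambda^i),\tag{4}$$

with a symmetric matrix $M\succeq W$ and arbitrary $\beta_i\in[0,1]$. We write $\sigma_M$ for the smallest eigenvalue of $M$. The *fast gradient method* is the scheme with

$$M=LI,\quad L=\|W\|,\quad\beta_i=\frac{t_i-1}{t_{i+1}},$$

where $t_{-1}=1$ and $t_i>0$ solves $t_i^2-t_i=t_{i-1}^2$.

This is Algorithm 1 of [1] with the tight Lipschitz constant found there. General dual schemes include momentum restarts and the matrix step-sizes of [9].

*Definition 2 (Optimal Certificate):* Fix $\epsilon>0$. A multiplier $\lambda$ is an $\epsilon$-solution if $J_N(x)-d(\lambda;x)\le\epsilon$. Let $i_N(x)$ be the first index from which all iterates of the fast gradient method are $\epsilon$-solutions. For $0\le\delta<1$ put

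$$I_N(\delta)\triangleq\sup\{i_N(x)\mid x\in(1-\delta)\mathbb F_N\}.$$

In the terminology of [1], $I_N(\delta)$ is the smallest valid lower iteration bound on this set.

*Definition 3 (Settling Time, Trapped State):* The settling time $\tau(x)$ is the least number of steps in which $x$ can be steered to the origin with all stages in $\mathbb X\times\mathbb U$. We put $T_N(x)=\min\{\tau(x),N\}$. A state is *viable* if an infinite trajectory in $\mathbb X\times\mathbb U$ starts from it, and *trapped* if it is viable and $\tau(x)=\infty$.

Convex combinations of trajectories are trajectories, so $\tau$ is quasi-convex.

We use the following constants.

- $h$ and $\bar h$ are the smallest and largest eigenvalue among $Q,Q_f,R$.
- $D$ bounds $\|(x,u)\|$ on $\mathbb X\times\mathbb U$.
- $\rho>0$ is such that the closed balls of radius $\rho$ about the origin lie in the interiors of $\mathbb X_f$ and $\mathbb U$.
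- $K_d$ is a deadbeat gain, so that $\Phi=A_d+B_dK_d$ satisfies $\Phi^n=0$.

From these we define

$$\kappa=\sqrt{1+\|K_d\|^2}\,\sum_{j=0}^{n-1}\|\Phi^j\|,\qquad r=\frac\rho\kappa,\qquad\theta=\frac rD<1,\qquad\gamma=\frac{n\bar hD^2}{2\theta}.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend on the plant, the weights, the sets and $\epsilon$, but never on $N$, $x$, $\delta$, $i$ or the dual scheme.

## IV. TWO-SIDED ITERATION BOUNDS FOR A SINGLE STATE

The argument has two parts. Moving a feasible state a fraction $\delta$ towards the origin reduces its cost to $O(\log(1/\delta))$, whatever the horizon. A multiplier of norm $1/\delta$ can hardly distinguish the two states, so a large dual value requires an exponentially large multiplier.

### A. Cost, Settling Time and Margin

*Lemma 1:* For every $N\ge0$ and every $w$ there is a $z$ with $Az=w$ and $\|z\|\le\kappa\|w\|$. If $w=b(x)$, then $z$ vanishes from stage $n$ on. If $\|w\|\le r$, then $z\in\mathbb K$. Moreover,

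$$\|\lambda\|\le\kappa\|A^T\lambda\|,\qquad\sigma_M\ge\frac1{\bar h\kappa^2},\qquad L\le\frac{(1+\|A_d\|+\|B_d\|)^2}{h}.$$

*Proof:* Take $x_k=\sum_{j\le k}\Phi^{k-j}w_j$ and $u_k=K_dx_k$, and apply Young's convolution inequality. Choosing $w=\lambda$ gives $\|\lambda\|^2=z^TA^T\lambda\le\kappa\|\lambda\|\|A^T\lambda\|$. The eigenvalue bounds follow from this and $\|A\|\le1+\|A_d\|+\|B_d\|$. ■

For $w=b(x)$ we call this $z$ the *deadbeat response* from $x$.

*Lemma 2:* For $x\in\mathbb F_N$,

$$\tfrac12hr^2\,(T_N(x)-n)\le J_N(x)\le\tfrac12\bar hD^2\,(T_N(x)+1).$$

*Proof:* If an admissible sequence has $\|x_k\|\le r$, then $\tau(x)\le k+n$ by Lemma 1. Hence $\|x_k\|>r$ for all $k<T_N(x)-n$, which gives the lower bound. For the upper bound use a time-optimal sequence padded with zeros if $\tau(x)\le N$, and any admissible sequence otherwise. ■

*Lemma 3:* Let $0<\delta\le1$. If $y\in\mathbb F_N$, then

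$$J_N((1-\delta)y)\le\gamma\log(e/\delta).$$

If $y$ is viable, then $\tau((1-\delta)y)\le n\lceil\theta^{-1}\log(1/\delta)\rceil$.

*Proof:* Let $z$ be an admissible sequence, or an infinite trajectory, starting at $y$. Put $\delta_p=\min\{1,\delta(1-\theta)^{-p}\}$. On the stages $pn\le k<(p+1)n$ define

$$\tilde z_k=(1-\delta_{p+1})z_k+\delta_{p+1}z'_k,$$

where $z'$ is the deadbeat response started at stage $pn$ from $(1-\delta_p/\delta_{p+1})x_{pn}$.

This starting state has norm at most $\theta D=r$. Every stage of $z'$ therefore lies in $\mathbb X_f\times\mathbb U$, and $\tilde z$ satisfies the set constraints by convexity. Block $p$ starts at $(1-\delta_p)x_{pn}$ and leads to $(1-\delta_{p+1})x_{(p+1)n}$, so the blocks form a trajectory from $(1-\delta)y$.

Once $p\ge\theta^{-1}\log(1/\delta)$ we have $\delta_p=1$, and $\tilde z$ vanishes. Each earlier stage costs at most $\bar hD^2/2$. ■

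### B. The Speed of the Iterates

Write (3) at $\mu$, add $(\lambda-\mu)^T(Az-b)$ and minimize over $z$. This gives

$$d(\lambda)\ge d(\mu)+\nabla d(\mu)^T(\lambda-\mu)-\tfrac12\|\lambda-\mu\|_W^2.$$

Let $z^j=z^*(\mu^j)$. Then $\mathcal L(z^j,\xi)=d(\mu^j)+\nabla d(\mu^j)^T(\xi-\mu^j)$. Since $M\succeq W$, every dual scheme satisfies, for all $\xi$,

$$d(\lambda^{j+1})\ge\mathcal L(z^j,\xi)+\tfrac12\|\lambda^{j+1}-\xi\|_M^2-\tfrac12\|\mu^j-\xi\|_M^2.\tag{5}$$

Also, $0\in\mathbb K$ implies $d(0)=0$ and $d(\lambda;x)\le\|x\|\|\lambda\|$.

*Lemma 4:* For $x\in\mathbb F_N$, every dual scheme satisfies $d(\lambda^i)\ge0$ and

$$\|\lambda^i\|\le i\sqrt{2J_N(x)/\sigma_M},\qquad\|\lambda^i\|\le2\|x\|\,i^2/\sigma_M.\tag{6}$$

*Proof:* Take $\xi=\lambda^j$ in (5). As $\beta_j\in[0,1]$, the quantity $d(\lambda^j)-\frac12\|\lambda^j-\lambda^{j-1}\|_M^2$ is nonnegative for $j=1$ and nondecreasing. Summing the step lengths gives

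$$\max_{j\le i}\|\lambda^j\|\le i\max_{j\le i}\sqrt{2d(\lambda^j)/\sigma_M}.$$

Now insert $d(\lambda^j)\le J_N(x)$ or $d(\lambda^j)\le\|x\|\|\lambda^j\|$. ■

For the fast gradient method define

$$S_i=\sum_{j=0}^{i-1}t_j=t_{i-1}^2-1,\qquad\bar z^i=\frac1{S_i}\sum_{j=0}^{i-1}t_jz^j\in\mathbb K,\qquad v^i=\lambda^i+t_i(\mu^i-\lambda^i).$$

Since $(i+2)/2\le t_{i-1}\le i+1$, we have $i^2/4\le S_i\le3i^2$.

*Lemma 5:* For $i\ge1$, the iterate $\lambda^i$ is a convex combination of $v^0=0,v^1,\dots,v^i$, and $v^i=(S_i/L)(A\bar z^i-b)$. Furthermore,

$$f(\bar z^i)+\frac{S_i}{2L}\|A\bar z^i-b\|^2\le\Big(1+\frac1{S_i}\Big)d(\lambda^i),\tag{7}$$

$$d(\xi)-d(\lambda^i)\le\frac{4D\|\xi\|+2L\|\xi\|^2}{(i+2)^2}\qquad\forall\xi.\tag{8}$$

*Proof:* The recursion gives

$$v^{j+1}=t_j\lambda^{j+1}-(t_j-1)\lambda^j=v^j+(t_j/L)(Az^j-b),$$

which proves the first two claims. Multiplying (5) with $\xi=(1-1/t_j)\lambda^j$ by $t_j^2$ gives

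$$t_j^2d(\lambda^{j+1})\ge t_{j-1}^2d(\lambda^j)+t_jf(z^j)+\tfrac L2\big(\|v^{j+1}\|^2-\|v^j\|^2\big).$$

Summation and convexity of $f$ yield (7). By Young's inequality and (7),

$$d(\xi)\le\mathcal L(\bar z^i,\xi)\le(1+1/S_i)\,d(\lambda^i)+L\|\xi\|^2/(2S_i).$$

Thus $d(\xi)-d(\lambda^i)\le(d(\xi)+L\|\xi\|^2/2)/t_{i-1}^2$, which implies (8). ■

### C. A Certificate with Horizon-Independent Constants

For $x\in\mathbb F_N$ and $0<\delta<1$ define

$$\omega(x,\delta)\triangleq J_N(x)-J_N((1-\delta)x),\qquad\Lambda(x,\delta)\triangleq\frac1r\Big(\frac{\bar h\rho^2}2+\frac{\omega(x,\delta)}\delta\Big).$$

The drop $\omega$ is nonnegative, because $J_N$ is convex and minimal at the origin.

*Lemma 6:* The function $d(\cdot\,;(1-\delta)x)$ has a maximizer. Every maximizer $\xi$ satisfies $\|\xi\|\le\Lambda(x,\delta)$ and $d(\xi;x)\ge J_N(x)-\omega(x,\delta)$.

*Proof:* Use $z=0$, and Lemma 1 with $w=-r\xi/\|\xi\|$, to obtain

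$$d(\xi;0)\le\min\{0,\ \bar h\rho^2/2-r\|\xi\|\}.$$

Since $d$ is affine in the state,

$$d(\xi;(1-\delta)x)=(1-\delta)d(\xi;x)+\delta d(\xi;0)\le J_N(x)+\delta(\bar h\rho^2/2-r\|\xi\|).$$

Hence a maximizer exists. There the left side equals $J_N(x)-\omega$, which gives the norm bound. The identity also gives $(1-\delta)d(\xi;x)\ge J_N(x)-\omega\ge0$, and the last claim follows. ■

*Theorem 1:* Let $x\in\mathbb F_N$, $0<\delta<1$ and $i\ge1$, and write $\omega=\omega(x,\delta)$, $\Lambda=\Lambda(x,\delta)$. The fast gradient method satisfies

$$\omega-\delta i\,\|x\|\sqrt{\frac{2J_N(x)}L}\ \le\ J_N(x)-d(\lambda^i;x)\ \le\ \omega+\frac{4D\Lambda+2L\Lambda^2}{(i+2)^2}.$$

The left inequality holds for every dual scheme with $\sigma_M$ in place of $L$.

*Proof:* We have $d(\lambda;x)\le J_N((1-\delta)x)+\delta\|x\|\|\lambda\|$. With (6) this gives the left inequality. The right one is (8) with $\xi$ from Lemma 6. ■

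*Remark 1:* Suppose $\omega(x,\delta)=\epsilon/2$. Theorem 1 certifies accuracy $\epsilon$ after $C/\delta$ iterations. By Lemma 3, $J_N(x)\le C\log(e/\delta)$, so accuracy $\epsilon/4$ requires at least $c/(\delta\sqrt{\log(e/\delta)})$ iterations. Up to this change of accuracy, the certificate is tight within a constant times the square root of its logarithm.

*Corollary 1:* For all $N$, $0<\delta<1$ and $x\in(1-\delta)\mathbb F_N$, Lagrange multipliers exist and satisfy

$$\|\lambda^*\|\le\frac1r\Big(\frac{\bar h\rho^2}2+\frac{2\gamma}\delta\log\frac{2e}\delta\Big).$$

Consequently $I_N(\delta)\le C\epsilon^{-1/2}\delta^{-1}\log(e/\delta)$, with $C$ independent of $\epsilon$.

*Proof:* Write $x=(1-\delta)y$ and $x'=(1-\delta/2)y$ with $y\in\mathbb F_N$. Then $x=(1-a)x'$ with $a\ge\delta/2$. Lemma 3 gives $\omega(x',a)\le J_N(x')\le\gamma\log(2e/\delta)$. Apply Lemma 6 and then (8). ■

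### D. The Iteration Count Is Exponential in the Settling Time

*Theorem 2:* For all $N$, $x\in\mathbb F_N$ and $\lambda$,

$$d(\lambda;x)\le\gamma\log(1+\|\lambda\|)+\gamma+D.\tag{9}$$

Every dual scheme satisfies

$$d(\lambda^i;x)\le C\log(2+i),\qquad f(z^*(\lambda^i))\le C\log(2+i).\tag{10}$$

For $i\ge1$ the fast gradient method satisfies

$$f(\bar z^i)\le\Big(1+\frac4{i^2}\Big)J_N(x),\qquad\|A\bar z^i-b(x)\|\le\frac{C\sqrt{\log(2+i)}}{i}.\tag{11}$$

*Proof:* Let $B$ be the right side of (9), let $\delta=1/(1+\|\lambda\|)$, and let $\tilde z$ be optimal for $(1-\delta)x$. By Lemma 3, $f(\tilde z)\le B$ and

$$\mathcal L(\tilde z,\lambda)\le\gamma\log(e/\delta)+\delta D\|\lambda\|\le B.$$

This proves (9). If $d(\lambda)\ge0$, then (3) gives $\|\tilde z-z^*(\lambda)\|_H^2\le2B$, so $f(z^*(\lambda))\le4B$. Lemmas 1 and 4 give $d(\lambda^i)\ge0$ and $\|\lambda^i\|\le Ci^2$, whence (10). Finally, (11) follows from (7), weak duality and (10). ■

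Note that (11) certifies near-feasibility on the whole feasible set, with neither a margin nor a dependence on the horizon. The next lemma is a converse to (9).

*Lemma 7:* Under Assumption 2, every $x\in\mathbb F_N$ has a Lagrange multiplier of norm at most $e^{C(1+J_N(x))}$.

*Proof:* Let $z^*$ solve (1), and put $\rho_1=r\sqrt{h/\bar h}$. Let $k_0$ be the first stage with $\|x_{k_0}\|\le\rho_1$, or $N+1$ if there is none. Then $k_0\le2J_N(x)/(h\rho_1^2)$.

By the principle of optimality and Lemma 1, the stages $k\ge k_0$ together cost at most $\bar h\kappa^2\rho_1^2/2=h\rho^2/2$. This tail of $z^*$ therefore has norm at most $\rho$, and no inequality is active on it.

Let the rows of $G$ be the active facet normals. As the constraints are polyhedral, the system

$$Hz^*+A^T\lambda+G^T\nu=0,\qquad\nu\ge0,\tag{12}$$

has a solution, and the $\lambda$ of any solution is a Lagrange multiplier.

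The equations for stages $k\ge k_0$ involve only the blocks $\lambda_{k_0},\dots,\lambda_N$. Their matrix is the $A^T$ of horizon $N-k_0$, so by Lemma 1 these blocks have joint norm at most $\kappa\bar h\rho$. Fix them.

At most $Ck_0$ equations remain for $\lambda_0,\dots,\lambda_{k_0-1}$ and $\nu$, with a right side of norm at most $C(1+k_0)$. After multiplication by a fixed common denominator, all columns are integer vectors of norm at most $C$. Split the free unknowns into positive and negative parts. By Carathéodory's theorem for cones, some solution uses only linearly independent columns.

Choose a nonsingular square subsystem on those columns. Its determinant has modulus at least one. Cramer's rule and Hadamard's inequality then bound each unknown by $C(1+k_0)e^{Ck_0}$. ■

*Theorem 3:* Let $x\in\mathbb F_N$ and let $z^*$ solve (1). Suppose an iterate $\lambda^i$ of a dual scheme is an $\epsilon$-solution, or satisfies $\|z^*(\lambda^i)-z^*\|_H\le\frac12\|z^*\|_H$. Then

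$$i\ge c\,e^{cT_N(x)}-2.$$

Conversely, under Assumption 2,

$$i_N(x)\le C\,e^{CT_N(x)}.$$

*Proof:* In the first case $d(\lambda^i)\ge J_N(x)-\epsilon$, and in the second $f(z^*(\lambda^i))\ge J_N(x)/4$. Either way, (10) and Lemma 2 give $T_N(x)\le C+C\log(2+i)$. The converse follows from Lemma 2, Lemma 7 and (8). ■

*Remark 2:* Under Assumption 2, the maximum of $T_N$ over a polytope of feasible states is attained at a vertex and can be found by linear programming. Thus the vertices determine the logarithm of the optimal certificate up to plant-dependent constants.

## V. A DICHOTOMY FOR COMPLEXITY CERTIFICATION IN MPC

It remains to find the largest settling time on $\mathbb F_N$.

*Lemma 8:* Let Assumption 2 hold. If there is no trapped state, then $T_N(x)$ is bounded over all $N$ and $x\in\mathbb F_N$. Otherwise, every $\mathbb F_N$ contains a state $y$ with $\tau(y)=N$.

*Proof:* Let $\bar x$ be trapped. By Lemma 3, $\tau((1-\delta)\bar x)$ is finite for $\delta>0$. It is unbounded as $\delta\to0$, because the sets $\{\tau\le k\}$ are closed and exclude $\bar x$. Along a time-optimal trajectory $\tau$ falls by one per step, so it takes every value $N$. A state with $\tau=N$ lies in $\mathbb F_N$.

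Now suppose that no state is trapped, but that $T_{N_j}(x^j)\to\infty$ for some $x^j\in\mathbb F_{N_j}$. In this proof, let $z^j$ denote an admissible sequence for $x^j$. Along a subsequence, $z^j$ converges stagewise to an infinite trajectory $\bar z$ from a viable state $\bar x$. Some trajectory $\hat z$ steers $\bar x$ to the origin in $k_0$ steps. On the stages $k<k_0$ consider

$$\tilde z^j=z^j+\tfrac12(\hat z-\bar z).$$

This sequence starts at $x^j$ and obeys the dynamics. Take one of the finitely many inequalities $g^Tz_k\le1$ on these stages.

- If it is tight at $\bar z$, then $g^T(\hat z_k-\bar z_k)\le0$, so $\tilde z^j$ satisfies it.
- Otherwise $g^T\tilde z_k^j\to\frac12g^T(\bar z_k+\hat z_k)<1$, so $\tilde z^j$ satisfies it for large $j$.

The state reached at stage $k_0$ is

$$\tfrac34\big(\tfrac23\bar x_{k_0}\big)+\tfrac14\big(4(x^j_{k_0}-\bar x_{k_0})\big).$$

The first point in parentheses has finite settling time by Lemma 3. The second has norm at most $r$ for large $j$, and hence settling time at most $n$. By quasi-convexity, $\tau(x^j)$ is bounded for large $j$, a contradiction. ■

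The next lemma finds states at which the margin alone determines the size of the multipliers.

*Lemma 9:* Let Assumption 2 hold and let a trapped state exist. For arbitrarily small $\delta>0$ there are a horizon $N$ and a state $x\in(1-\delta)\mathbb F_N$ at which every $\epsilon$-solution has norm at least $c/\delta$, while a Lagrange multiplier has norm at most $C/\delta$.

*Proof:* Take $N$ large and $y\in\mathbb F_N$ with $\tau(y)=N$. For integers $\ell\ge0$ put

$$\varphi(\ell)=J_N((1-2^{-\ell})y).$$

This sequence is bounded and nondecreasing, and $\varphi(\ell)\le\gamma(1+\ell)$ by Lemma 3.

By Lemmas 2 and 7, $y$ has a multiplier $\lambda^*$ of norm at most $e^{CN}$. Weak duality gives $\varphi(\ell)\ge J_N(y)-2^{-\ell}D\|\lambda^*\|$. Hence there is an integer $K$, independent of $N$, such that $\varphi(\ell)\ge J_N(y)-1$ for $\ell\ge KN$.

Put $\ell_0=\lceil\sqrt N\,\rceil$ and $c_1=hr^2/4$. For large $N$, Lemma 2 yields

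$$\varphi(\ell_0+KN)-\varphi(\ell_0)\ge c_1N.$$

Fix an integer $s\ge2K(\epsilon+1)/c_1$. At most $2KN/s$ consecutive blocks of length $s$ cover this range, so $\varphi$ rises by at least $\epsilon+1$ on one of them. Let $\ell$ be the largest integer with

$$\varphi(\ell)-\varphi(\ell-s)\ge\epsilon+1.$$

It exists because $\varphi$ converges, and $\ell\ge\sqrt N$. Put $\delta=2^{-\ell}$ and $x=(1-\delta)y$.

An $\epsilon$-solution $\lambda$ at $x$ satisfies

$$\varphi(\ell)-\epsilon\le d(\lambda;x)\le\varphi(\ell-s)+2^s\delta D\|\lambda\|,$$

so $\|\lambda\|\ge2^{-s}/(D\delta)$. Maximality of $\ell$ implies $\varphi(\ell+1)-\varphi(\ell)<\epsilon+1$. Lemma 6, applied to $(1-\delta/2)y$ as in Corollary 1, gives the bound $C/\delta$. ■

Let $E(i)$ be the supremum of $\|A\bar z^i-b(x)\|$ over all $N$ and $x\in\mathbb F_N$.

*Theorem 4:* Let Assumptions 1 and 2 hold and fix $\epsilon>0$.

(I) If there is no trapped state, then for all $N$ and $i\ge1$,

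$$I_N(0)\le C/\sqrt\epsilon,\qquad E(i)\le C/i^2,$$

with $C$ independent of $\epsilon$.

(II) If there is a trapped state, then

$$c\,e^{cN}-2\le I_N(0)\le C\,e^{CN}\qquad\text{for all }N,\tag{13}$$

$$\frac{c}{\delta\sqrt{\log(e/\delta)}}\le\sup_NI_N(\delta)\le\frac{C\log(e/\delta)}\delta,\tag{14}$$

$$\frac ci\le E(i)\le\frac{C\sqrt{\log(2+i)}}i.\tag{15}$$

The upper bounds hold for all $0<\delta<1$ and $i\ge1$. The lower bound in (14) holds along a sequence $\delta\to0$, and that in (15) for infinitely many $i$. The lower bounds in (13) and (14) also apply to the first $\epsilon$-solution of any dual scheme.

*Proof:* (I) By Lemmas 8, 2 and 7, $J_N(x)$ and the norm of some multiplier $\lambda^*$ are bounded uniformly in $N$ and $x$. The first claim follows from (8). With $\eta=\|A\bar z^i-b\|$ we have $f(\bar z^i)\ge J_N(x)-\|\lambda^*\|\eta$. Inserting this in (7) gives

$$(S_i\eta)^2\le2L\big(\|\lambda^*\|\,S_i\eta+J_N(x)\big),$$

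so $S_i\eta\le C$.

(II) Lemma 8 and Theorem 3 give (13). The upper bounds in (14) and (15) are Corollary 1 and (11).

For the lower bounds take $x$ and $\delta$ from Lemma 9. Lemma 3 and (6) give $\|\lambda^i\|\le Ci\sqrt{\log(e/\delta)}$ for every dual scheme. An $\epsilon$-solution has norm at least $c/\delta$, which proves (14).

At the same state, (8) shows that the fast gradient method reaches an $\epsilon$-solution at some $i\le C/\delta$. By Lemma 5, $\|v^j\|\ge c/\delta$ for some $1\le j\le i$. Therefore

$$E(j)\ge\frac{L\|v^j\|}{S_j}\ge\frac c{\delta j^2}\ge\frac cj.$$

Since $E$ is bounded, the bound $E(j)\ge c/(\delta j^2)$ forces $j\to\infty$ as $\delta\to0$. ■

*Remark 3:* The obstruction lies in the dual problem itself. By (9) and Lemma 2, every $\epsilon$-solution has norm at least $ce^{cT_N(x)}-1$. In case (II), any method whose multiplier norm grows polynomially in $i$ and $N$ therefore needs exponentially many iterations in the worst case. This includes the cold-started method of multipliers with a fixed penalty. We claim no lower bound for methods with exponentially large steps or initial iterates.

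*Remark 4:* Validation by sampling, as in [1], can miss case (II). With probability at least $0.9$, all of $s$ independent uniform samples from $\mathbb F_N$ lie in $(1-\frac1{10ns})\mathbb F_N$. By Corollary 1, the largest observed count is then at most $Cs\log(2s)$, whatever the horizon.

## VI. EXAMPLES

### A. The Ball on Plate System

The model in [1] has position $p\in[-0.2,0.01]$ and velocity $|v|\le0.1$. Eliminating the input gives

$$p^+=p+av+a'v^+,\qquad|v^+-v|\le\eta,$$

with $a'=0.0004/0.0701$, $a=0.01-a'>0$ and $\eta=0.0701\cdot0.0524$.

Take a viable state with $v>0$; the case $v<0$ is analogous. Full braking minimizes all future positions, so it respects the upper limit on $p$. Apply it until $0<v\le\eta$. If then $p\le-0.1$, stop in one step. Otherwise brake fully once more, and stop in the following step, which does not increase $p$. These last steps change $p$ by at most $0.02\eta$, so all constraints hold. From rest, finitely many small velocity pulses of one sign lead to the origin.

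No state is trapped. By Theorem 4, the growth with the horizon reported in [1] must level off: one iteration count serves all horizons and all feasible states.

### B. Unstable Poles and Non-Minimum-Phase Zeros

*Lemma 10:* Let $g_x^Tx+g_u^Tu\le1$ hold on $\mathbb X\times\mathbb U$, with equality at an equilibrium $(\bar x,\bar u)\in\mathbb X\times\mathbb U$. Suppose that for some $w$ and some $\zeta>1$,

$$w^T(\zeta I-A_d)=g_x^T,\qquad-w^TB_d=g_u^T.$$

Then $\bar x$ is trapped.

*Proof:* The function $\psi(x)=1-(\zeta-1)w^Tx$ satisfies $\psi(x^+)\le\zeta\psi(x)$ on every admissible step. Equality holds at the equilibrium, so $\psi(\bar x)=0$. Thus $\psi\le0$ along every admissible trajectory from $\bar x$, whereas $\psi(0)=1$. ■

For $g_x=0$ this describes a real unstable mode held at rest by a saturated input. For $g_u=0$ it describes an output that rests at its limit and has a real zero $\zeta>1$.

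As an instance take unit boxes, identity weights and

$$A_d=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad B_d=\begin{bmatrix}1\\-1\end{bmatrix},\qquad x=\begin{bmatrix}1\\1\end{bmatrix}.$$

This plant is stable and controllable. The constraints force $u\equiv1$, so $J_N(x)=\frac32N+1$.

Let $N\ge2$ and $\delta=2^{1-N}$. The inputs $u_k=1-2^{k+1}\delta$ for $k<N-1$ and $u_{N-1}=0$ steer $(1-\delta)x$ to the origin at cost at most $\frac32N$. Hence $\omega(x,\delta)\ge1$. A diagonal entry of $W$ equals $6$, so $L\ge6$. By Theorem 1, any accuracy $\epsilon\le\frac12$ requires

$$i\ge\frac{2^{N-2}}{\sqrt{N+1}}.$$

For $N=50$ this exceeds $10^{13}$ iterations.

### C. A Plant on Which the First Input Stays Wrong

Theorem 3 concerns the dual gap and the whole predicted trajectory. A receding horizon controller applies only the first input, so one might hope to stop much earlier. This fails in general.

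Consider the controllable plant with state $(a,s,g)$, input $(u,w)$ and dynamics

$$a^+=2a+u,\qquad s^+=w,\qquad g^+=a-s+w.$$

Let $\mathbb X$ and $\mathbb U$ be unit boxes and $\mathbb X_f=[-1,1]\times[-\frac14,\frac14]^2$. Take $Q=Q_f=I$ and $R=\operatorname{diag}(1,q)$ with $q\ge1$.

*Theorem 5:* There is a $q$ such that the following holds for all $N\ge4$. The state $x=(1,1,0)$ is feasible, and every admissible sequence has $w_0\ge\frac12$. Yet for the fast gradient method, $z^*(\lambda^i)$ has $|w_0|\le\frac14$ for all $1\le i\le2^{N/2-2}$.

*Proof:* The constraints force $a\equiv1$ and $u\equiv-1$. Then $g\le1$ makes $s$ nonincreasing. The terminal constraint gives $s_{N-1}=1+s_N-g_N\ge\frac12$, so $w_0=s_1\ge\frac12$. The choice $s_1=\dots=s_{N-1}=\frac12$, $s_N=-\frac14$ is admissible.

Below, $O(1)$ is independent of $q$, $N$ and $i$. We have $1\le L\le O(1)$, and $\|\lambda^i\|\le3i^2$ by (6). Put

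$$V_i=\max\{i,\|v^1\|,\dots,\|v^i\|\},$$

so that $\|\lambda^i\|\le V_i$ by Lemma 5. Write $w_0^i$ for the entry $w_0$ of $z^*(\lambda^i)$.

*Upper bound on the dual value.* Let $p=\lceil\log_2(2+\|\lambda^i\|)\rceil$, which is at most $N-1$ in the stated range of $i$. Start from $(1-2^{-p},1,0)$, keep $w\equiv0$, and apply $u=-1$ for $p$ steps and $u=0$ afterwards. This sequence lies in $\mathbb K$ and vanishes from stage $p+1$ on. Its cost is at most $\frac32(p+1)$ and its residual has norm $2^{-p}$. By (3),

$$d(\lambda^i)+\tfrac q2(w_0^i)^2\le\tfrac32\log_2V_i+O(1).\tag{16}$$

*Lower bound on the dual value.* Let $z\in\mathbb K$ satisfy $\|Az-b\|\le\eta$, where $\eta\ge2^{-N}$. The perturbed dynamics give

$$a_k\ge1-(2^{k+1}-1)\eta,\qquad-u_k\ge1-2^{k+2}\eta,\qquad g_{k+1}\ge a_k-s_k+s_{k+1}-2\eta.$$

Sum each inequality over $0\le k<\lfloor\log_2(1/\eta)\rfloor$. The $s$-terms telescope, and $t^2\ge2t-1$ yields

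$$f(z)\ge\tfrac32\log_2(1/\eta)-O(1).$$

By Lemma 5 this applies to $\bar z^i$ with $\eta=LV_i/S_i\ge1/(3i)$. Since $d(\lambda^i)/S_i=O(1)$, inequality (7) gives

$$d(\lambda^i)\ge\tfrac32\log_2\frac{i^2}{V_i}+\frac{\|v^i\|^2}{6i^2}-O(1).\tag{17}$$

*Comparison.* With $y_i=V_i/i\ge1$, (16) and (17) imply

$$\frac q2(w_0^i)^2+\frac{\|v^i\|^2}{6i^2}\le3\log_2y_i+O(1).\tag{18}$$

If $V_i=\|v^i\|$, then $y_i^2/6\le3\log_2y_i+O(1)$, so $y_i=O(1)$. Otherwise either $y_i=1$, or $V_i=V_j=\|v^j\|$ for some $j<i$, in which case $y_i\le y_j=O(1)$. Now (18) gives $q(w_0^i)^2=O(1)$, and a sufficiently large $q$ proves the claim. ■
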